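# Logarithmic Factors Are Necessary in Online Low Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In online low rank matrix completion, each of $M$ users is recommended one of $N$ items in each of $T$ rounds, and the expected rewards form an unknown matrix of rank $r$. Jain and Pal obtained per-user regret $\mathsf{polylog}(M+N)\sqrt T$ at rank one, proved a lower bound of $\Omega(\sqrt{NT/M})$, and asked for an extension to higher rank. We show that an extension to all constant ranks cannot be free of logarithms, even for incoherent matrices. At rank $40$ with $M=N$, every algorithm has worst-case regret at least $\sqrt T(\log M)^{1/2-o(1)}$ once $T\ge\sqrt M$, and at least $\sqrt T(\log M)^{1-o(1)}$ for longer horizons. The second bound exceeds the regret achievable when the item embeddings are known. More generally, we prove a lower bound of $\sqrt{NT/M}\cdot\min\{\log M,\,r\sqrt{\log T}\}\cdot(\log M)^{-o(1)}$ over a range of ranks and shapes. The hard instance places an unbounded number of search problems on the same users and items without increasing the rank.

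## 1 Introduction

A recommendation system can use feedback from one user to serve another. Jain and Pal (2022) formalized this as *online low rank matrix completion*. The expected rewards form an unknown $M\times N$ matrix of low rank, every user receives one recommendation per round, and regret is averaged over users.

They proved three results. Under incoherence and conditioning assumptions, an explore-then-commit algorithm has regret $\widetilde O(T^{2/3})$ at constant rank when $M\ge N$. Their algorithm OCTAL has regret $\widetilde O(\sqrt T)$ at rank one, under further assumptions and with enough users. Finally, every algorithm has worst-case regret $\Omega(\sqrt{NT/M})$. They left open the extension of the $\sqrt T$ guarantee to higher rank.

We ask how good such an extension could be. A rank-$r$ matrix has about $r(M+N)$ parameters, and the algorithm observes $MT$ rewards. Counting parameters suggests a per-user regret of $\sqrt{r(1+N/M)T}$. For $M=N$ and constant $r$, this is $O(\sqrt T)$ whatever the size of the system. For multi-armed bandits the corresponding count is exact, since the logarithm in the UCB bound can be removed (Audibert and Bubeck, 2009). We prove that the count fails here.

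**Our Techniques and Contributions:** We divide the users and items into blocks and hide one good (user, item) pair in each block. With suitable gaps, this costs about $\sqrt T$ per user, regardless of the block size. We then superimpose many such divisions, with different block sizes, so that their costs add. The main work is to realize all of them in one matrix of constant rank.

- We prove a regret lower bound of $\sqrt{NT/M}\,\min\{\log M,r\sqrt{\log T}\}(\log M)^{-o(1)}$ for incoherent matrices (Theorem 2). Throughout its range, it exceeds the parameter-counting rate by a factor of at least $(\log M)^{1/2-o(1)}$.
- Any guarantee $O(\log^c(M+N)\sqrt T)$ at rank $40$ with $M=N$ must have $c\ge1$. It must have $c\ge1/2$ even if it is claimed only for $T\ll N$, the regime emphasized by Jain and Pal (Corollary 1).
- The problem is harder, by an unbounded factor, than the linear bandit obtained by revealing the item embeddings (Remark 2). The lower bound also holds for contextual low rank bandits with i.i.d. contexts (Corollary 2).

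**Technical Challenges:** Making one entry of a low rank matrix large usually changes many other entries. An algorithm that finds one good pair can exploit this, using that user to test items and that item to test users. We must suppress these side effects on every pair that is cheap to sample. Giving each division its own latent coordinates would make the rank grow with the number of divisions.

We use two other mechanisms. Geometric scaling of the embeddings makes most side effects negligible. The remaining ones form a random graph on the hidden pairs, and a proper coloring of that graph sets them to zero at a cost of one dimension per color. We choose the block sizes along a set with no three-term arithmetic progression. This makes the graph sparse enough to be 3-colorable after a few deletions.

### 1.1 Related Works

Upper bounds of order $\widetilde O(\sqrt T)$ are known when users fall into a few clusters (Pal et al., 2023; Lee et al., 2023; Lu and Zhang, 2026). Baby and Pal (2024) give gap-dependent bounds under a separability assumption. For low rank matrices with i.i.d. contexts and $\tau$ observations, Jedra et al. (2024) obtain total regret $\widetilde O((M+N)^{3/4}\sqrt\tau)$ under homogeneity assumptions.

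The strongest lower bound we know in this literature is the parameter-counting bound $\Omega(\sqrt{r(M+N)\tau})$ on total regret (Lee et al., 2023). Lu and Zhang (2026) match it up to logarithms for clustered users. Lower bounds for linear bandits (Dani et al., 2008) give no growth in $M$ or $N$ at constant rank.

The closest result in spirit is due to Li et al. (2019). They show that a factor $\sqrt{\log T}$ is necessary in linear contextual bandits, using action sets that change over time. Jin (2026) obtains larger factors when the action sets adapt to the history. In our setting the users, items and mean rewards never change. Offline exact completion also requires a logarithm, because random samples must hit every row (Candès and Tao, 2010). That argument does not apply to adaptive sampling and average regret.

Our construction borrows several ideas. Indexing edges by differences from a progression-free set and grouping them by sums is due to Ruzsa and Szemerédi (1978). Suppressing unwanted terms by powers of a small parameter, together with progression-free sets, is familiar from fast matrix multiplication (Coppersmith and Winograd, 1990). Turning a coloring into a low rank matrix with prescribed zeros is standard in work on the rank bound of Haemers (1979). Removing a few vertices to destroy cycles is the deletion method of Erdős (1959).

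## 2 Problem Definition

**Notations:** Logarithms are natural, and $[m]=\{1,\dots,m\}$. The largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$. The largest Euclidean norm of a row is $\|\cdot\|_{2,\infty}$. A *rank-one term* is a matrix $\mathbf f\mathbf g^{\mathsf T}$, possibly zero.

The reward matrix $\mathbf P\in\mathbb R^{M\times N}$ is unknown and has rank at most $r$. In round $t\in[T]$, the algorithm recommends an item $\rho_i(t)$ to each user $i$. It observes $\mathbf P_{i\rho_i(t)}$ plus independent $\mathcal N(0,1)$ noise. Items may be repeated. The regret is
$$
\mathsf{Reg}(T)=\frac1M\,\mathbb E\sum_{t\in[T]}\sum_{i\in[M]}\Big(\max_j\mathbf P_{ij}-\mathbf P_{i\rho_i(t)}\Big).
$$
We call $M\cdot\mathsf{Reg}(T)$ the expected *total regret*. Let $\bar{\mathbf U},\bar{\mathbf V}$ hold the singular vectors of $\mathbf P$ with nonzero singular values. Our hard matrices satisfy
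$$
\|\bar{\mathbf U}\|_{2,\infty}\le\frac{6r}{\sqrt M},\qquad\|\bar{\mathbf V}\|_{2,\infty}\le\frac{6r}{\sqrt N}.\tag{1}
$$
They are therefore $\mu$-incoherent in the sense used by Jain and Pal, with $\mu\le36r^2$.

**Remark 1** (Normalization). Adding a known constant to all entries does not change the problem. Multiplying all rewards by $\sigma$ gives noise variance $\sigma^2$ and multiplies our lower bounds by $\sigma$.

## 3 Preliminaries

We use two standard results.

**Lemma 1** (Behrend, 1946). *There is an absolute constant $c$ with the following property. For every integer $W\ge2$, some set $A\subseteq\{0,\dots,W-1\}$ with $|A|\ge We^{-c\sqrt{\log W}}$ contains no solution of $k+l=2m$ other than $k=l=m$.*

**Lemma 2** (Change of measure; see Garivier et al., 2019). *For probability measures $\mathbb P,\mathbb Q$ and an event $\mathcal E$,*
$$
\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2.
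$$

We will build a matrix on a set $\mathcal U$ of *core users* and a set $\mathcal V$ of *core items*, and use the remaining rows and columns to make it incoherent. Assume that $r\ge40$, $\min(M,N)\ge8r$, $M/8\le|\mathcal U|\le M/2$ and $N/8\le|\mathcal V|\le N/2$. Suppose the core matrix is
$$
\sum_{s=1}^{r'}\epsilon_s\mathbf f_s\mathbf g_s^{\mathsf T},\qquad r'\le r-2,\quad0<\epsilon_s\le\frac1{8r},\quad\|\mathbf f_s\|_\infty,\|\mathbf g_s\|_\infty\le1.\tag{2}
$$

Call $\lceil N/8\rceil$ of the non-core items *safe*, and extend every $\mathbf g_s$ by zero on them. Call all other non-core users and items *dummies*. Split the dummy users as evenly as possible into $2r'$ classes labelled $(s,\pm)$. On class $(s,\pm)$, set $\mathbf f_s=\pm1$ and all other $\mathbf f_{s'}$ to zero. Extend the $\mathbf g_s$ to the dummy items in the same way. The *padded matrix* is
$$
\mathbf P_{ij}=\sum_s\epsilon_s\mathbf f_s(i)\mathbf g_s(j)-\tfrac14\mathbf 1\big[(i,j)\notin\mathcal U\times\mathcal V\text{ and }j\text{ is not safe}\big].\tag{3}
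$$

**Lemma 3** (Padding). *The safe columns of (3) are zero, and its other entries outside the core are at most $-1/8$. After adding $3/4$ to every entry, the matrix lies in $[0,1]^{M\times N}$, has rank at most $r$, and satisfies (1).*

The proof is in Appendix A.

## 4 A Lower Bound for Superimposed Searches

Consider $S$ users and $S$ items, together with a safe item of reward zero. One hidden pair has reward $h=S/\sqrt T$, and the other pairs have reward $-h$. Testing a pair takes about $h^{-2}$ samples and costs $h^{-1}$. Finding the hidden pair therefore costs about $S^2/h=S\sqrt T$, while ignoring it costs $hT=S\sqrt T$. Either way, the cost is $\sqrt T$ per user. This section gives conditions under which the costs of many such searches add. Rank plays no role yet.

Fix pairwise disjoint subsets of $[M]\times[N]$, called *blocks*. Different blocks may share users or items. The blocks are divided into *levels* $a\in A$. Level $a$ has $n_a$ blocks, each with $b_a$ pairs, where $e^{32}\le b_a\le T$. Put
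$$
h_a=\sqrt{b_a/T},\qquad\Gamma=T\sum_{a\in A}n_ah_a.
$$
A *planting* $\theta$ selects one *planted pair* from each block.

**Definition 4** ($(\nu,\xi)$-planted family). Let $1\le\nu\le\min_an_a$ and $\xi>0$. Let $\Theta$ contain at least a fraction $e^{-\nu}$ of all plantings. Matrices $(\mathbf P^\theta)_{\theta\in\Theta}$ form a *$(\nu,\xi)$-planted family* if there is a matrix $\mathbf B$, independent of $\theta$, such that the following hold for all $\theta\in\Theta$.

1. Some column of $\mathbf P^\theta$ is zero, and the planted pairs lie in distinct rows.
2. On a block of level $a$, every entry of $\mathbf B$ is $-h_a$. The matrix $\mathbf P^\theta$ equals $h_a$ at the planted pair and is at most $-h_a/2$ on the rest of the block.
3. Every non-planted pair $(i,j)\in[M]\times[N]$ satisfies $(\mathbf P^\theta_{ij}-\mathbf B_{ij})^2\le-\xi\,\mathbf P^\theta_{ij}$. In particular, $\mathbf P^\theta_{ij}\le0$.

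The third condition says that non-planted pairs reveal at most about $\xi$ units of information per unit of regret.

**Theorem 1.** *Consider a $(\nu,\xi)$-planted family with $\xi\Gamma\le\nu$, and draw $\theta$ uniformly from $\Theta$. Every algorithm has expected total regret at least $e^{-33}\Gamma$. This holds even if users are served one at a time with immediate feedback, in any fixed finite order in which each user appears at least $T$ times.*

The proof is in Appendix B.

## 5 The Low Rank Construction

**Construction Overview:** We define rectangles of (user, item) pairs called cells, some of which serve as blocks. A low rank baseline makes every core pair outside the cells too expensive to sample. We then add a low rank matrix that raises the planted pairs and is negligible on all other pairs inside cells. Proofs are in Appendix C.

Throughout this section, $M$ exceeds a sufficiently large absolute constant, and
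$$
r=40R\le\sqrt{\log M},\qquad T\ge M^{20/r},\qquad M\le N\le Me^{\sqrt{\log T}},\tag{4}
$$
where $R$ is a positive integer. The case $R=1$, $M=N$ contains all the ideas.

Let $C$ be the least power of two with $C\ge(10\log M)^4$, and set
$$
\Lambda=\left\lfloor\frac{\min\{(\log M)/R,\ \sqrt{\log T}\}}{100\log\log M}\right\rfloor,\qquad W=R\Lambda,\qquad G=C^\Lambda,
$$
$$
K=\lfloor N/M\rfloor,\qquad J=\lceil M^{1/(9R)}\rceil,\qquad\omega=\sqrt{K/T}.
$$

**Lemma 5** (Parameters). *We have $\Lambda\ge4$, $C\ge(10W)^4$, $C^{16W}\le M$ and $T\ge J^4G^{134\Lambda}K^{12\Lambda}$.*

**Users and items.** Take $A\subseteq\{0,\dots,W-1\}$ from Lemma 1. Its size $L=|A|$ will be the number of levels. Choose any $Z\subseteq[J]^{9R}$ of size $\lfloor M/(4WC^LG^{14})\rfloor$. This size is positive because $4WC^LG^{14}\le C^{16W}\le M$.

A *point* is a triple $(z,\zeta,w)$ in
$$
X=Z\times[C]^A\times[G^7]^2,\qquad n=|X|.
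$$
The core users and items are
$$
\mathcal U=[W]\times X,\qquad\mathcal V=[2W]\times X\times[K].
$$
Since $M/8\le Wn\le M/4$, their sizes meet the requirements of Section 3. The *offset* of a user $(p,x)$ and an item $(q,x',c)$ is $q-p$.

**Cells and blocks.** For each integer $m$ with $-W<m<2W$, define
$$
\ell_m=G^4C^{\lfloor m/R\rfloor},\qquad d_m=\big(2(m\bmod R)+1,\ G^7/\ell_m\big),\qquad S_m=C^{\mathbf 1[m\in A]}\ell_m.
$$
Then $G^3\le\ell_m\le G^6/C$ for all $m$, and $G^4\le S_a\le G^5$ for $a\in A$. The first coordinate of $d_m$ is odd and the second is a power of two. Thus the $d_m$ are distinct primitive integer vectors with positive coordinates, and any two are linearly independent.

Points $(z,\zeta,w)$ and $(z',\zeta',w')$ are *$m$-equivalent* if
$$
z=z',\qquad\zeta_a=\zeta'_a\ \text{ for all }a\in A\setminus\{m\},\qquad w'-w\in\mathbb Zd_m.
$$
Exactly $\ell_m$ integers $t$ keep the second coordinate of $w+td_m$ in $[G^7]$. Hence every equivalence class has at most $S_m$ points. These values of $t$ move the first coordinate by less than $2R\ell_m\le G^7/4$. So every point with $G^7/4<w_1\le3G^7/4$ lies in a class of size exactly $S_m$, and half of all points are of this kind.

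For $p\in[W]$, $q\in[2W]$ and a $(q-p)$-equivalence class $\mathcal K$, the rectangle
$$
(\{p\}\times\mathcal K)\times(\{q\}\times\mathcal K\times[K])
$$
is a *cell*. Distinct cells share no pair. Distinct cells with the same offset share no user and no item.

A *block of level $a\in A$* is a cell with offset $a$ and $|\mathcal K|=S_a$. There are between $Wn/(2S_a)$ and $Wn/S_a$ such blocks, each with $b_a=KS_a^2$ pairs. For every offset $m$, set $h_m=C\ell_m\omega$. For $a\in A$, this gives $h_a=S_a\omega=\sqrt{b_a/T}$, as in Section 4.

**The baseline.** Define
$$
\eta=\frac1{G^7K},\qquad Y=2G^5\eta^{-2\Lambda},\qquad\xi=\frac{\omega}{G^6K},\qquad H=\frac{2(Y\omega)^2}{\xi}.
$$
Here $\eta$ will be the scaling ratio and $Y\omega$ will bound every side effect. The penalty for sampling outside the cells is at least $H$. Note that $Y\omega\le H/2$.

**Lemma 6** (Baseline). *There is a matrix $\mathbf B$ on $\mathcal U\times\mathcal V$ that equals $-h_m$ on every cell of offset $m$ and is at most $-H$ outside the cells. It is a sum of $30R+2$ rank-one terms, each with entries at most $1/(8r)$ in absolute value. Moreover, $H\le1/(8r)$.*

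**Conflicts.** For a block $\beta$, write $p_\beta,q_\beta$ for its values of $p,q$. Its level is $a(\beta)=q_\beta-p_\beta$, and its *height* is $y(\beta)=q_\beta+p_\beta$. Given a planting, let $(i_\beta,j_\beta)$ be its planted pair.

The *conflict graph* has the blocks as vertices. For $\beta\ne\gamma$, it has an arc $\beta\to\gamma$ when
$$
(i_\beta,j_\gamma)\text{ lies in a cell}\qquad\text{and}\qquad y(\beta)-y(\gamma)\in\{0,2R,4R,\dots\}.
$$
The next lemma is the main step of the construction. Put $\nu=n/G^5$.

**Lemma 7** (Coloring). *One can discard a fixed set of at most $\nu/G$ blocks so that at least a fraction $e^{-\nu}$ of the plantings of the remaining blocks have these properties:*

1. *The planted users are distinct, and so are the planted items.*
2. *The conflict graph has a proper 3-coloring.*

Let $\Theta$ be this set of plantings. For each $\theta\in\Theta$, fix a proper 3-coloring $\chi$. For remaining blocks $\beta,\gamma$, define
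$$
\mathbf F^\theta_{i_\beta j_\gamma}=2h_{a(\beta)}\,\eta^{(y(\gamma)-y(\beta))/(2R)}\;\mathbf 1[y(\beta)\equiv y(\gamma)\bmod 2R]\;\mathbf 1[\chi(\beta)=\chi(\gamma)].\tag{5}
$$
All other entries of $\mathbf F^\theta$ are zero. This matrix has rank at most $6R$, however many levels there are. Our hard instance is the padding of $\mathbf B+\mathbf F^\theta$, shifted by $3/4$.

**Theorem 2.** *There are absolute constants $M_0,c_0$ with the following property. Let $M\ge M_0$, and let $r,T,N$ satisfy (4). There is a distribution on matrices in $[0,1]^{M\times N}$ of rank at most $r$, all satisfying (1), under which every algorithm has average regret*
$$
\mathbb E_{\mathbf P}\,\mathsf{Reg}(T)\ \ge\ \sqrt{\frac{NT}{M}}\cdot\min\big\{\log M,\ r\sqrt{\log T}\big\}\cdot e^{-c_0\sqrt{\log\log M}}.
$$
*In particular, every algorithm has at least this regret on one such matrix.*

**Corollary 1.** *Under (4), the minimax regret is at least $\sqrt{rNT/M}\,(\log M)^{1/2-o(1)}$ as $M\to\infty$. For $r=40$ and $M=N$, it is at least*
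$$
\sqrt T\,(\log M)^{1/2-o(1)}\ \text{ if }T\ge\sqrt M,\qquad\sqrt T\,(\log M)^{1-o(1)}\ \text{ if }T\ge M^{\log M}.
$$

**Corollary 2** (I.i.d. contexts). *Under the assumptions of Theorem 2, suppose instead that one uniformly random user arrives in each of $\tau=2MT$ steps, independently. Then the minimax total regret is at least*
$$
\tfrac13\sqrt{N\tau}\,\min\{\log M,r\sqrt{\log T}\}\,e^{-c_0\sqrt{\log\log M}}.
$$

**Remark 2** (Known item embeddings). If the item embeddings are revealed, each user faces an $r$-dimensional linear bandit with $N$ arms. Thompson sampling then has Bayesian regret $O(\sqrt{rT\log N})$ under every prior with mean rewards in $[0,1]$ (Russo and Van Roy, 2016, with their extension to sub-Gaussian noise). For $r=40$, $M=N$ and $T\ge M^{\log M}$, our lower bound exceeds this by a factor of $(\log M)^{1/2-o(1)}$.

**Remark 3** (Scope). We do not bound the condition number of the hard matrices. Theorem 2 therefore does not apply to the subclass with bounded condition number, which Jain and Pal assume for their explore-then-commit bound. It also says nothing about rank one. The result is asymptotic, and we have not optimized $40$, $M_0$ or $c_0$.

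## 6 Conclusions

Counting parameters does not give the minimax regret of online low rank matrix completion, even at constant rank and with incoherence. A matrix of rank $40$ can hold $(\log M)^{1-o(1)}$ levels of search problems, and the algorithm must pay for each level separately. Any extension of the $\mathsf{polylog}(M+N)\sqrt T$ guarantee to this class must keep essentially one full power of the logarithm.

We have not proved a matching upper bound, so the optimal power remains undetermined. Other questions are the smallest rank at which the effect appears, and whether it survives a bound on the condition number.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- D. Baby and S. Pal. Online matrix completion: A collaborative approach with hott items. arXiv:2408.05843, 2024.
- F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32, 1946.
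- E. J. Candès and T. Tao. The power of convex relaxation: Near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 56, 2010.
- D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 9, 1990.
- V. Dani, T. P. Hayes and S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- P. Erdős. Graph theory and probability. *Canad. J. Math.*, 11, 1959.
- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Math. Oper. Res.*, 44, 2019.
- W. Haemers. On some problems of Lovász concerning the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 25, 1979.
- P. Jain and S. Pal. Online low rank matrix completion. arXiv:2209.03997, 2022.
- Y. Jedra, W. Réveillard, S. Stojanovic and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*, 2024.
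- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.
- Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.
- C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- S. Pal, A. S. Suggala, K. Shanmugam and P. Jain. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040, 2023.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.
- I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.

## A Missing Proofs in Section 3

*Proof of Lemma 3.* The sum over $s$ in (3) has absolute value at most $1/8$ and vanishes on safe columns. This gives all the claims about entries. The remaining part of the shifted matrix has only two distinct rows, so the rank is at most $r'+2\le r$.

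Let $\mathbf w$ be a unit vector in the row space of the shifted matrix. It equals $\sum_sc_s\mathbf g_s$ plus a vector that is constant on each of three groups: the core, safe and dummy items. On the dummy class $(s,\pm)$ it takes the value $\alpha\pm c_s$, where $\alpha$ is the constant for the dummies.

There are at least $N/4$ dummy items, so each class has at least $N/(16r)$ members. Hence
$$
\sum_sc_s^2\le\frac12\sum_{s,\pm}(\alpha\pm c_s)^2\le\frac{8r}N,\qquad\sum_s|c_s|\le r\sqrt{8/N}.
$$
Each group has at least $N/8$ members, so it contains a coordinate of $\mathbf w$ with absolute value at most $\sqrt{8/N}$. Coordinates within a group differ by at most $2\sum_s|c_s|$. Therefore
$$
\|\mathbf w\|_\infty\le(2r+1)\sqrt{8/N}\le6r/\sqrt N.
$$
The maximum of $\|\mathbf w\|_\infty$ over such $\mathbf w$ is $\|\bar{\mathbf V}\|_{2,\infty}$. The same argument, with the two groups of users, bounds $\|\bar{\mathbf U}\|_{2,\infty}$. ∎

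## B Missing Proofs in Section 4

*Proof of Theorem 1.* Serving users one at a time can only help the algorithm, so we work in that model. By conditioning on its random seed, we may assume the algorithm is deterministic. Let $\mathcal R$ be the sum of $\max_{j'}\mathbf P^\theta_{ij'}-\mathbf P^\theta_{ij}$ over all recommendations $(i,j)$. We may assume $\mathbb E\mathcal R\le\Gamma$, since otherwise we are done.

**Charging regret to levels.** Recommending a non-planted pair $(i,j)$ costs the sum of two nonnegative terms, $\max_{j'}\mathbf P^\theta_{ij'}$ and $-\mathbf P^\theta_{ij}$.

- If row $i$ contains a planted pair of level $a$, the first term is $h_a$. Charge it to level $a$.
- If $(i,j)$ lies in a block of level $a$, the second term is at least $h_a/2$. Charge it to level $a$.

Let $\mathcal R_a$ be the total charge to level $a$. No term is charged twice, so $\mathcal R\ge\sum_a\mathcal R_a$.

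Fix $a$, and set
$$
t_a=\lceil h_a^{-2}\rceil,\qquad Q=\lfloor e^{-30}n_ab_a\rfloor,\qquad k=\lceil n_a/2\rceil.
$$
Then $t_a\le2h_a^{-2}\le T/2$. A pair in a level-$a$ block becomes *tested* when it is recommended for the $t_a$-th time. Let $\mathcal E$ be the event that at least $k$ of the first $Q$ tested pairs are planted. If fewer than $Q$ pairs are tested, we consider all of them.

Suppose $\mathcal E$ fails. If at most $Q$ pairs are tested, then at least $n_a/2$ planted pairs of level $a$ are untested. Each contributes at least $h_aT/2$ to $\mathcal R_a$. If more than $Q$ pairs are tested, then at least $e^{-30}n_ab_a-n_a\ge e^{-30}n_ab_a/2$ of them are non-planted. Each contributes at least $t_ah_a/2\ge h_aT/(2b_a)$. In both cases,
$$
\mathcal R_a\ge\tfrac14e^{-30}n_ah_aT.\tag{6}
$$
It remains to show that $\mathcal E$ has probability at most $1/2$.

**A reference experiment.** Let $\mathbb P$ be the true joint law of the planting and the history. Under a second law $\mathbb Q$, draw $\theta$ uniformly from all plantings, and use unit-variance Gaussian rewards with these means:

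- A non-planted pair $(i,j)$ has mean $\mathbf B_{ij}$.
- A planted pair of level $a'\ne a$ has mean $h_{a'}$.
- A planted pair of level $a$ has mean $-h_a$ for its first $t_a$ recommendations and $h_a$ afterwards.

Condition on the noise sequence and on the planted pairs of the other levels. For a $k$-element set $I\subseteq[Q]$, simulate this experiment by declaring a tested pair of level $a$ to be planted exactly when its position in the order of testing lies in $I$. The simulation does not depend on the actual planting at level $a$.

Suppose the first $k$ planted pairs tested in the actual run occupy the positions $I$. A planted pair of level $a$ behaves like any other until it has been tested, so by induction the run agrees with the simulation up to the last of these tests. Thus $k$ distinct pairs determined by $I$ are all planted. This has probability at most $b_a^{-k}$. A union bound over $I$ gives
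$$
\mathbb Q(\mathcal E)\le\binom Qk b_a^{-k}\le\Big(\frac{eQ}{kb_a}\Big)^k\le(2e^{-29})^k\le e^{-14n_a}.
$$

**Comparing the experiments.** By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is the divergence between the priors plus half the $\mathbb P$-expected sum of squared differences of the means.

The priors contribute at most $\nu$. Planted pairs of other levels contribute nothing. Planted pairs of level $a$ contribute at most $n_at_a(2h_a)^2/2\le4n_a$. By condition 3 of Definition 4, non-planted pairs contribute at most $\xi\,\mathbb E\mathcal R/2\le\nu/2$.

Since $1\le\nu\le n_a$, Lemma 2 gives
$$
\mathbb P(\mathcal E)\le\frac{5.5n_a+\log2}{14n_a}<\frac12.
$$
Combining this with (6) and summing over $a$ yields $\mathbb E\mathcal R\ge e^{-30}\Gamma/8\ge e^{-33}\Gamma$. ∎

## C Missing Proofs in Section 5

*Proof of Lemma 5.* By (4), both $(\log M)/R$ and $\log T$ are at least $\sqrt{\log M}$. Hence $\Lambda\to\infty$ as $M\to\infty$, uniformly in the other parameters.

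We have $W\le(\log M)/(100\log\log M)$, and $\log C\le5\log\log M$ for large $M$. These give $C\ge(10W)^4$ and $C^{16W}\le M$.

Since $T\ge M^{1/(2R)}$, we have $J^4\le16M^{4/(9R)}\le16T^{8/9}$. Since $\log K\le\sqrt{\log T}$,
$$
\log\big(G^{134\Lambda}K^{12\Lambda}\big)=134\Lambda^2\log C+12\Lambda\log K\le\frac{\log T}{\log\log M}.
$$
The last claim follows for large $M$. ∎

*Proof of Lemma 6.* Take a user $(p,(z,\zeta,w))$ and an item $(q,(z',\zeta',w'),c)$, with offset $m=q-p$. Define
$$
\Phi=(d_m)_1(w'_2-w_2)-(d_m)_2(w'_1-w_1),
$$
$$
\Psi_k=\sum_{a\in A:\ \lfloor a/\Lambda\rfloor=k}C^{2(a\bmod\Lambda)}(\zeta_a-\zeta'_a)(a-m)\qquad(0\le k<R).
$$
The baseline entry is
$$
-h_m-H\Big(\|z-z'\|_2^2+\Phi^2+\sum_{k=0}^{R-1}\Psi_k^2\Big).
$$

**Values.** The expression in parentheses is a nonnegative integer. Since $d_m$ is primitive, $\Phi=0$ exactly when $w'-w\in\mathbb Zd_m$.

Each coefficient $(\zeta_a-\zeta'_a)(a-m)$ is an integer of absolute value less than $2WC\le C^2$. If $\Psi_k=0$, its lowest nonzero coefficient would have to be divisible by $C^2$, so all its coefficients vanish. Thus all the $\Psi_k$ vanish exactly when $\zeta_a=\zeta'_a$ for every $a\in A\setminus\{m\}$.

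The expression in parentheses is therefore zero exactly on the cells. This gives the required values.

**Rank-one terms.** We expand each part separately.

- The distance $\|z-z'\|_2^2$ is a sum of $9R+2$ rank-one terms, each bounded by $9RJ^2$.
- We have $(\zeta_a-\zeta'_a)(a-m)=\zeta_a(a+p)+\zeta'_a(q-a)-q\zeta_a-p\zeta'_a$. So $\Psi_k$ is a sum of four rank-one terms, each bounded by $4WC^{2\Lambda-1}\le G^2$. Its entrywise square is a sum of ten rank-one terms bounded by $2G^4$. This gives $10R$ terms.
- Restrict to users with $p\equiv p_0\pmod R$. Then $(d_m)_1$ depends only on $q$, and $\lfloor m/R\rfloor=\lfloor(q-p_0)/R\rfloor-(p-p_0)/R$. Hence $(d_m)_2$ and $h_m$ each factor as a function of $p$ times a function of $q$. On these rows, $\Phi$ is a sum of four rank-one terms bounded by $G^{11}$. Over all $R$ residues, $\Phi^2$ gives $10R$ terms bounded by $2G^{22}$, and $h_m$ gives $R$ terms bounded by $G^6\omega\le H$.

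In total, $\mathbf B$ has $30R+2$ terms, each bounded by $2G^{22}J^2H$. Since $H=8G^{16+28\Lambda}K^{4\Lambda+3/2}/\sqrt T$ and $128r\le G$, Lemma 5 gives
$$
8r\cdot2G^{22}J^2H\le\frac{J^2G^{67\Lambda}K^{6\Lambda}}{\sqrt T}\le1.
$$
This bounds the terms and also $H$. ∎

*Proof of Lemma 7.* Plant a uniformly random pair in every block, independently. Let $u_\beta,v_\beta\in X$ be the points of $i_\beta,j_\beta$. They are independent and uniform in the equivalence class of $\beta$.

An arc $\beta\to\gamma$ is *carried* by the unique cell containing $(i_\beta,j_\gamma)$, and its offset is $q_\gamma-p_\beta$. We take cycles in the underlying undirected multigraph, so two opposite arcs form a cycle of length two. A cycle is *mixed* if its arcs are not all carried by one cell.

**Claim 1.** *If an arc has offset $m$ and its endpoints have levels $k,l$, then $S_m\le C^{-1/2}\sqrt{S_kS_l}$.*

Let the arc be $\beta\to\gamma$. The definitions give $2m-k-l=y(\gamma)-y(\beta)$. The integer
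$$
\phi=2\lfloor m/R\rfloor-\lfloor k/R\rfloor-\lfloor l/R\rfloor
$$
satisfies
$$
\phi<\frac{y(\gamma)-y(\beta)}R+2,\qquad\frac{S_m^2}{S_kS_l}=C^{\phi-2\cdot\mathbf 1[m\notin A]}.
$$
If $y(\beta)-y(\gamma)\ge2R$, then $\phi\le-1$ and the claim follows.

Otherwise the heights are equal, so $k+l=2m$ and $\phi\le1$. Suppose $m\in A$. Lemma 1 gives $k=l=m$, which forces $p_\beta=p_\gamma$ and $q_\beta=q_\gamma$. Since $u_\beta$ and $v_\gamma$ are $m$-equivalent, we get $\beta=\gamma$, a contradiction. Thus $m\notin A$, and the exponent is again at most $-1$. This proves Claim 1.

**Claim 2.** *The expected number of mixed cycles is at most $n/(100G^6)$.*

Write a cycle as a sequence of distinct blocks $\beta_1,\dots,\beta_s$ with the arcs between consecutive blocks. Its *pattern* records each $(p_{\beta_t},q_{\beta_t})$ and the direction of each arc. There are at most $(2W^2)^s$ patterns of length $s$. Fix a pattern that occurs as a mixed cycle for some planting, so that Claim 1 applies to each of its arcs.

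Call a vertex a *through vertex* if one of its two cycle arcs enters it and the other leaves it. At a through vertex $\beta$, the arcs use both $u_\beta$ and $v_\beta$. At any other vertex, both arcs use the same one of these two variables.

Listing the points used around the cycle gives a closed walk in $X$. It has one step for each arc, with that arc's offset, and one step for each through vertex $\beta$, with offset $a(\beta)$. The pattern determines these offsets. A step with offset $m$ joins $m$-equivalent points.

At least two steps have different offsets. Indeed, each step corresponds to a pair $(i_\beta,j_\gamma)$ or $(i_\beta,j_\beta)$, and consecutive pairs share a user or an item. If all offsets were equal, all these pairs would lie in one cell, and the cycle would not be mixed.

We now count the closed walks with these offsets. There are $n$ starting points. A step with offset $m$ is specified by its planar displacement $td_m$, where $|t|<\ell_m$, and by the new value of $\zeta_m$ if $m\in A$. This gives at most $2S_m$ choices.

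The planar displacements sum to zero. Fix two steps with different offsets. Their directions are linearly independent, so their displacements are determined by those of the other steps. As every $\ell_m\ge G^3$ and there are at most $2s$ steps, the number of walks is at most
$$
\frac n{G^6}\,4^s\prod_{\text{arcs}}S_m\prod_{\text{through }\beta}S_{a(\beta)}.
$$

A walk and a pattern determine the cell at each vertex. We need only consider walks for which these cells are distinct blocks. By independence, the planted points agree with such a walk with probability at most
$$
\prod_{\text{all }\beta}S_{a(\beta)}^{-1}\prod_{\text{through }\beta}S_{a(\beta)}^{-1}.
$$
Each vertex lies on exactly two arcs of the cycle. By Claim 1, the expected number of cycles with this pattern is therefore at most
$$
\frac n{G^6}\,4^s\prod_{\text{arcs}}\frac{S_m}{\sqrt{S_kS_l}}\le\frac n{G^6}\Big(\frac4{\sqrt C}\Big)^s.
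$$
Since $\sqrt C\ge100W^2$, summing over patterns gives at most $nG^{-6}\sum_{s\ge2}(0.08)^s<n/(100G^6)$. This proves Claim 2.

**Claim 3.** *A conflict graph on any set of blocks is 3-colorable if it has no mixed cycle.*

In a biconnected component of a loopless multigraph, any two distinct edges lie on a common cycle. So all arcs of one component are carried by a single cell $\delta$.

Give a vertex $\beta$ of this component color 1 if only $i_\beta$ belongs to the users and items of $\delta$, color 2 if only $j_\beta$ does, and color 3 if both do. A vertex of color 3 has its planted pair in $\delta$, so it is $\delta$ itself. Hence at most one vertex has color 3. Every arc goes from color 1 or 3 to color 2 or 3, so the coloring is proper.

Biconnected components meet at cut vertices in a forest structure. Their colorings can therefore be combined by permuting colors. This proves Claim 3.

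**Discarding blocks.** A *collision* is a pair of blocks with the same planted user or the same planted item. Each user and each item belongs to at most $L$ blocks. Within one block, a given user is planted with probability at most $G^{-4}$, and a given item with probability at most $(KG^4)^{-1}$. The expected number of collisions is thus at most
$$
2WnL^2G^{-8}\le n/(100G^6).
$$

Put $D=n/G^6=\nu/G$. By Markov's inequality, with probability at least $1/2$ there are at most $D$ collisions and mixed cycles in total. Deleting one block from each removes them all.

The deleted set depends on the planting, so we now fix it. There are at most $LWn/G^4\le DG^3$ blocks. The number of sets of at most $D$ blocks is therefore at most
$$
G^{3D}(1+G^{-3})^{DG^3}\le(eG^3)^D.
$$
Consequently, deleting one particular such set removes all collisions and mixed cycles with probability at least
$$
\tfrac12(eG^3)^{-D}=\tfrac12\exp\Big(-\nu\,\frac{1+3\log G}{G}\Big)\ge e^{-\nu},
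$$
where we used $\nu\ge G^9$ and $G\ge10^4$. This event depends only on the planting of the remaining blocks. Claim 3 completes the proof. ∎

*Proof of Theorem 2.* Discard the blocks given by Lemma 7. Since $\nu/G=n/G^6$, $S_a\le G^5$ and $W\ge4$, the number $n_a$ of remaining blocks at level $a$ satisfies
$$
\nu\le\frac{Wn}{4S_a}\le n_a\le\frac{Wn}{S_a}.
$$
Lemma 5 gives $e^{32}\le b_a\le KG^{10}\le T$. Using $h_a=S_a\omega$, we obtain
$$
\tfrac14LWn\sqrt{KT}\le\Gamma\le LWn\sqrt{KT},\qquad\xi\Gamma\le\frac{LWn}{G^6}\le\nu.\tag{7}
$$

**Rank and incoherence.** Split the remaining blocks into $6R$ groups by color and by height modulo $2R$. For each group $s$, define
$$
\mathbf f_s(i_\beta)=\frac{h_{a(\beta)}}{G^5\omega}\,\eta^{2\Lambda-y(\beta)/(2R)},\qquad\mathbf g_s(j_\beta)=\eta^{y(\beta)/(2R)}\qquad(\beta\text{ in group }s),
$$
with all other coordinates zero. These vectors are well defined because there are no collisions. Their entries lie in $[0,1]$ because $0\le y(\beta)\le3R\Lambda$. By (5),
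$$
\mathbf F^\theta=Y\omega\sum_s\mathbf f_s\mathbf g_s^{\mathsf T}.
$$

With Lemma 6, this puts $\mathbf B+\mathbf F^\theta$ in the form (2), with $36R+2\le r-2$ terms. The baseline terms have weight $1/(8r)$, and the others have weight $Y\omega\le H/2$.

Let $\mathbf P^\theta$ be the padded matrix, using the same safe items and dummy classes for every $\theta$. By Lemma 3, its shift by $3/4$ lies in $[0,1]^{M\times N}$, has rank at most $r$, and satisfies (1).

Extend $\mathbf B$ to $[M]\times[N]$ by omitting from (3) the $6R$ terms of $\mathbf F^\theta$. This extension does not depend on $\theta$. Each user has a nonzero coordinate in at most one omitted term, so
$$
\|\mathbf P^\theta-\mathbf B\|_\infty\le Y\omega\le H/2.\tag{8}
$$

**The matrices form a planted family.** Condition 1 of Definition 4 follows from Lemmas 3 and 7. At a planted pair of level $a$, equation (5) gives $\mathbf P^\theta=-h_a+2h_a=h_a$. For a non-planted pair $(i,j)$, there are three cases.

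1. *The pair lies in a cell of offset $m$.* Suppose $\mathbf F^\theta_{ij}\ne0$. Then $(i,j)=(i_\beta,j_\gamma)$ for distinct blocks with the same color and congruent heights. The coloring is proper, so there is no arc $\beta\to\gamma$. Hence $y(\gamma)-y(\beta)\ge2R$. Whether or not $\mathbf F^\theta_{ij}$ vanishes, we therefore have
$$
0\le\mathbf F^\theta_{ij}\le2G^5\omega\eta=\frac{2\omega}{G^2K}.
$$
Since $h_m\ge G^3\omega$, it follows that $\mathbf P^\theta_{ij}\le-h_m/2$ and
$$
(\mathbf P^\theta_{ij}-\mathbf B_{ij})^2\le\frac{4\omega^2}{G^4K^2}\le\frac{\omega^2}{2G^3K}\le\frac{\xi h_m}2\le-\xi\,\mathbf P^\theta_{ij}.
$$

2. *The item is safe.* Then $\mathbf P^\theta_{ij}=\mathbf B_{ij}=0$.

3. *The pair lies in no cell and the item is not safe.* For a core pair, Lemma 6 and (8) give $\mathbf P^\theta_{ij}\le-H/2$. For any other pair, Lemma 3 gives $\mathbf P^\theta_{ij}\le-1/8\le-H/2$. By (8),
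$$
(\mathbf P^\theta_{ij}-\mathbf B_{ij})^2\le(Y\omega)^2=\frac{\xi H}2\le-\xi\,\mathbf P^\theta_{ij}.
$$

Conditions 2 and 3 therefore hold.

**The regret.** Theorem 1, inequality (7), and the bounds $Wn\ge M/8$ and $K\ge N/(2M)$ give
$$
\mathbb E_\theta\,\mathsf{Reg}(T)\ge\frac{e^{-33}\Gamma}M\ge\frac{e^{-33}}{32\sqrt2}\,L\sqrt{\frac{NT}M}.
$$
Finally, $L\ge We^{-c\sqrt{\log W}}$ by Lemma 1, and
$$
\frac{\min\{\log M,\ r\sqrt{\log T}\}}{8000\log\log M}\le W\le\log M.
$$
For a large enough absolute constant $c_0$, the factor $e^{-c_0\sqrt{\log\log M}}$ absorbs the numerical constants, the factor $\log\log M$, and the loss from Lemma 1. ∎

*Proof of Corollary 1.* We have $e^{-c_0\sqrt{\log\log M}}=(\log M)^{-o(1)}$. Under (4), both $\log M$ and $r\sqrt{\log T}$ are at least $\sqrt{r\log M}$. For $r=40$, the condition on $T$ in (4) reads $T\ge\sqrt M$. If $T\ge M^{\log M}$, the minimum in Theorem 2 equals $\log M$. ∎

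*Proof of Corollary 2.* By a Chernoff bound, every user arrives at least $T$ times with probability at least $1-Me^{-T/4}$. This is at least $1/2$ for large $M$, because $T\ge e^{20\sqrt{\log M}}$.

Condition on such an arrival sequence. The prior does not depend on it, so Theorem 1 applies exactly as in the proof of Theorem 2. The expected total regret is thus at least $M/2$ times the bound of Theorem 2. Since $\frac M2\sqrt{NT/M}=\sqrt{N\tau/8}\ge\frac13\sqrt{N\tau}$, the claim follows. ∎
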